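# THE EXACT WORTH OF A THIRD SAMPLE IN MENDELIAN RANDOMIZATION UNDER NORMAL BALANCED PLEIOTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard protection against the winner's curse in Mendelian randomization is to let an independent third sample choose and weight the instruments. We determine how much precision this design can gain over the best analysis of the exposure and outcome samples alone. The summary statistics are normal, with known covariances that are simultaneously diagonalizable and of comparable size. Pleiotropy is normal and balanced, with unknown variance. The number $p$ of SNPs grows and the mean $F$ statistic is bounded. The selection algorithm is arbitrary, provided that its three-sample variance is $o(1/\log p)$.

In the homoscedastic case, let $\rho$ be the size of the third sample relative to the exposure sample. Let $r$ be the squared causal effect times the ratio of exposure to outcome error variance. The worst-case ratio of two-sample to three-sample variance is $\max\{1,\rho(1+2r)/(1+r)\}$ for $\rho<1+r$, and it is infinite for $\rho>1+r$. The upper bound is attained by an asymptotically normal estimator that calls the algorithm as a black box. The lower bounds apply to all two-sample procedures when the pleiotropy variance is positive. Under heteroscedasticity an explicit eigenvalue replaces $(1+2r)/(1+r)$.

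**Contents**

I Introduction
II Setup and Notation
III The Three-Sample Benchmark
IV The Synthetic Third Sample Estimator
V Lower Bounds
VI Auxiliary Lemmas
VII Proofs
References

## I. Introduction

### I.1. Motivation

In two-sample Mendelian randomization (MR), instruments are usually chosen with the same exposure genome-wide association study (GWAS) that supplies their effect estimates. This causes winner's curse bias. If a third GWAS chooses and weights the instruments, the bias disappears whatever algorithm is used: thresholding, linkage disequilibrium (LD) clumping, fine-mapping or a polygenic score.

Ma, Wang and Wu [11] showed that the third sample can be avoided for one algorithm, the thresholding of independent SNPs. Their rerandomized inverse variance weighted (RIVW) estimator adds noise before selection and then applies Rao–Blackwellization. Their work raises a more general question. Can every three-sample analysis be replaced by a two-sample one, and at what cost in precision?

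### I.2. Contributions

We answer this question under normal balanced pleiotropy. Define the *worth* of a third sample as the ratio of the best attainable two-sample variance to the three-sample variance, in the worst case over algorithms and over classes of SNP-exposure effects. Only algorithms whose three-sample variance is $o(1/\log p)$ are considered.

The answer is simplest when the outcome errors, pleiotropy included, have $\theta$ times the covariance of the exposure errors. Let $\beta$ be the causal effect, let $r=\beta^2/\theta$, and let the third sample be $\rho$ times as large as the exposure sample. Under the assumptions of Section II, with positive pleiotropy variance,

$$
\text{worth}=\begin{cases}1, & \rho\le \dfrac{1+r}{1+2r},\\[2mm] \rho\,\dfrac{1+2r}{1+r}, & \dfrac{1+r}{1+2r}<\rho<1+r,\\[2mm] \infty, & \rho>1+r.\end{cases}\tag{1}
$$

For example, take $\beta=0.2$ and $\theta=1$. A third sample with up to 96% of the exposure sample size is worth nothing. One of equal size is worth less than 4% in variance. One that is 5% larger can identify $\beta$ when no two-sample estimator is consistent.

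Formula (1) follows from three theorems, which also allow heteroscedasticity.

- Theorem 1 gives a two-sample estimator that attains the first two lines. It needs no smoothness, stability or explicit description of the algorithm. Its confidence interval stays asymptotically valid when the instruments are arbitrarily weak.
- Theorem 2 shows that no two-sample interval improves on these two lines.
- Theorem 3 establishes the third line.

The results are asymptotic, and the boundary $\rho=1+r$ is not treated. The estimator calls the algorithm $O(p^2\log p)$ times and has not been tuned for practice. Unlike RIVW, it uses the outcome GWAS to form weights and relies on normality of the pleiotropic effects.

### I.3. Existing Literature

Three-sample designs are studied in [17], and externally weighted allele scores in [2]. The normal model for balanced pleiotropy is that of [18]. The debiased IVW estimator [16] can avoid selection by using every SNP. RIVW has been extended to invalid instruments [15] and to sample structure [10]. These extensions also threshold independent SNPs. For clumping, the supplement to [11] gives a conditionally unbiased estimate of a lead SNP's effect, but no limit theorem for the causal estimate.

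For a general algorithm one can split the exposure statistics into independent parts by adding noise [9, 12, 13]. This imitates a third sample only when $\rho<1$. It multiplies the variance by $1+\frac{r}{1+r}\frac{\rho}{1-\rho}$, which exceeds one whenever $\beta\ne0$ and diverges as $\rho\to1$. Normal approximations for fuller reuse of the data are available under conditions on the derivatives, stability or locality of the algorithm [1, 4]. None of these works compares the three-sample design with the best two-sample procedure.

Several of our tools are borrowed. The decomposition into a residual $S$ and an independent statistic $T$ is due to Kleibergen [7] and Moreira [8], and [17] uses coordinatewise functions of $T$ as MR weights. Our random rounding of pilot estimates is a version of Le Cam's discretization, in the form used in [5]. Theorem 3 rests on the sparse detection phenomenon of [3, 6]. The main new step is Lemma 4. It bounds the cost of not knowing the pleiotropy variance for an arbitrary algorithm, and shows that a single projection reduces this cost to the minimax value.

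## II. Setup and Notation

We observe estimated SNP-exposure and SNP-outcome associations $\hat\gamma,\hat\Gamma\in\mathbb R^p$.

**Assumption 1** *The vectors $\hat\gamma\sim\mathcal N(\gamma,\Sigma_X)$ and $\hat\Gamma\sim\mathcal N(\beta\gamma,\Sigma_Y+\tau^2\Lambda)$ are independent. The matrices are known, and $\gamma$, $\beta$ and $\tau^2$ are unknown. For some invertible matrix $P$,*
$$P\Sigma_XP^\top=I,\qquad P\Sigma_YP^\top=\mathrm{diag}(\sigma_j^2),\qquad P\Lambda P^\top=\mathrm{diag}(\ell_j).\quad■$$

Here $\tau^2\Lambda$ is the covariance of the pleiotropic effects. A matrix $P$ exists for independent SNPs with arbitrary standard errors. It also exists for correlated SNPs, with any $\Lambda$, when $\Sigma_Y$ is a multiple of $\Sigma_X$.

Put $X=P\hat\gamma$ and $Y=P\hat\Gamma$, and from now on write $\gamma$ for $P\gamma$. All coordinates are then independent, with
$$X_j\sim\mathcal N(\gamma_j,1),\qquad Y_j\sim\mathcal N(\beta\gamma_j,\theta_j),\qquad \theta_j=\sigma_j^2+\tau^2\ell_j .$$
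Also let $\omega_j=\theta_j+\beta^2$ and $r_j=\beta^2/\theta_j$.

**Assumption 2** *We have $p\to\infty$, and for a known constant $C_0$,*
$$C_0^{-1}\le\sigma_j^2\le C_0,\quad 0\le \ell_j\le C_0,\quad \frac1p\sum_j\ell_j\ge C_0^{-1},\quad |\beta|\le C_0,\quad \tau^2\le C_0,\quad \|\gamma\|^2\le C_0p.\quad■$$

The last condition bounds the mean $F$ statistic. To interpret the others, let $\Omega$ be an invertible LD correlation matrix, and let $\Sigma_X=\Omega/n_X$ and $\Sigma_Y=\Omega/n_Y$ with $n_X\asymp n_Y$. Independent direct effects give $\Lambda=\Omega^2/n_X$, and the assumption then bounds the largest eigenvalue of $\Omega$. Multiplicative overdispersion gives $\Lambda=\Sigma_Y$, and $\Omega$ is then unrestricted.

Products and ratios of vectors are taken coordinatewise. For a positive vector $d$, write $\langle a,w\rangle_d=\sum_jd_ja_jw_j$ and $\|w\|_d^2=\langle w,w\rangle_d$. Let $L=\log p$. Asymptotic statements hold along every sequence of parameters and algorithms satisfying the stated assumptions, so they are uniform. The level $\alpha\in(0,1/2)$ is fixed, and $z_{\alpha/2}$ is the upper normal quantile.

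## III. The Three-Sample Benchmark

An *algorithm* $\mathcal A$ is a measurable, possibly randomized, map from $\mathbb R^p$ to $\mathbb R^p$. It turns exposure statistics into instrument weights, and a zero weight means that the instrument is dropped. Fix $\rho>0$. The three-sample design observes an independent $\tilde\gamma\sim\mathcal N(\gamma,I/\rho)$, sets $w=\mathcal A(\tilde\gamma)$, and reports $w^\top Y/w^\top X$. The class of such designs is unchanged by the transformation $P$.

Given $w$, we have $w^\top(Y-\beta X)\sim\mathcal N(0,\|w\|_\omega^2)$. The asymptotic standard error is therefore $1/\pi(w)$, where
$$\pi(w)=|w^\top\gamma|/\|w\|_\omega,\qquad \pi(0)=0 .$$
We say that $\mathcal A$ has *strength* $s$ if $\mathbb P[\pi(\mathcal A(\tilde\gamma))\ge s]\ge1/2$. One may take $1/s$ to be the median three-sample standard error.

**Remark 1** Some designs use the third sample only to choose a set $\mathcal S$ of independent SNPs, and then weight by $\hat\gamma$. Suppose that $\sum_{\mathcal S}\gamma_j^2/(|\mathcal S|L)\to\infty$, which is the strength condition of [11] for thresholds of order $\sqrt L$. Since $\max_j|\tilde\gamma_j-\gamma_j|^2=O_p(L)$, the external weights $\tilde\gamma_j/\omega_j$ then asymptotically maximize $\pi$ among all weights supported on $\mathcal S$. Outside this regime, our benchmark does not cover weights that depend on both exposure samples. ■

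For positive vectors $\vartheta,d$ and a scalar $b$, let $h=\ell/d$ and $\bar h=h/\|h\|$, and define
$$\lambda(\vartheta,d,b)=\max_{a\neq0}\frac{\|a\|_\vartheta^2+2b^2(a^\top\bar h)^2}{\|a\|_d^2}.\tag{2}$$
The constant that governs the comparison is
$$K=\max\{1,\ \rho\,\lambda(\theta,\omega,\beta)\}.$$
By the Cauchy–Schwarz inequality, $\lambda(\theta,\omega,\beta)\le\max_j(1+2r_j)/(1+r_j)<2$. The first inequality is an equality when the $\theta_j$ are all equal. In particular, $K=1$ whenever $\rho\le1/2$.

Our estimator uses one tuning sequence $\varepsilon\in(0,1/4)$, which throughout satisfies $\varepsilon\to0$ and $\varepsilon^4L\to\infty$.

**Assumption 3** *(i) $\rho\le\min_j(1+r_j)-C_0^{-1}$. (ii) The algorithm has strength $s$, where $\varepsilon^4s^2/L\to\infty$.* ■

If $s^2/\log p\to\infty$, then part (ii) holds for a suitable $\varepsilon$. If $s^2\ge(\log p)^{1+c}$ for some $c>0$, then $\varepsilon\asymp1/\log\log p$ suffices.

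## IV. The Synthetic Third Sample Estimator

The outcome GWAS also carries information about $\gamma$. Together, $X_j$ and $Y_j$ estimate $\gamma_j$ with precision $1+r_j$, and this estimate is independent of the residual $Y_j-\beta X_j$. It can therefore stand in for a third sample. The difficulty is that it depends on $\beta$ and $\tau^2$. An error of order $p^{-1/2}$ in $\tau^2$ already produces a winner's curse as large as the standard error.

### IV.1. Synthetic Samples

**Step 1 (Splitting)** Let $(a_0,a_1,a_2)=(1-2\varepsilon,\varepsilon,\varepsilon)$. Draw independent $\xi^i\sim\mathcal N(0,I/a_i)$ and set $X^i=X+\xi^i-\sum_ka_k\xi^k$ for $i=0,1,2$.

The vectors $X^i\sim\mathcal N(\gamma,I/a_i)$ are independent. We write $\iota=1/a_0$. The outcome statistics are not split, because their variance is unknown.

A *working pair* $(b,t)$, with $t\ge0$, is a guess for $(\beta,\tau^2)$. It defines
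$$\vartheta=\sigma^2+t\ell,\qquad d=\vartheta+\iota b^2,\qquad T=\frac{\vartheta X^0+\iota bY}{d},\qquad S=Y-bX^0 .$$
A nonrandom working pair is called *close* if $|b-\beta|\le\varepsilon$ and $|t-\tau^2|\le(\varepsilon p)^{-1/2}$.

An arbitrary algorithm may fail when its input is slightly miscalibrated. We therefore search over the grid of points $(b',t')\in(p^{-1}\mathbb Z)^2$ with $|b'|\le C_0$ and $0\le t'\le C_0$. For a working pair and a grid point, put
$$T^*=\frac{dT}{\vartheta+\iota bb'},\qquad v=\frac{\iota\vartheta^2+\iota^2b^2(\sigma^2+t'\ell)}{(\vartheta+\iota bb')^2},\qquad Z\sim\mathcal N\big(0,\mathrm{diag}(\rho^{-1}-v)\big).$$
If $(b',t')=(\beta,\tau^2)$, then $T^*+Z\sim\mathcal N(\gamma,I/\rho)$ exactly.

Run $\mathcal A$ on $T^*+Z$ for $\lceil L\rceil$ independent draws of $Z$. Discard zero outputs and rescale the others to unit length. We call the resulting vectors $g$ a *batch*. The batch is empty if some $v_j$ is undefined or at least $1/\rho$.

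**Lemma 1** *Suppose Assumptions 1–3 hold. Take a close working pair and the grid point nearest to $(\beta,\tau^2)$. With probability tending to one, their batch contains a vector with $\pi(g)\ge s$.* ■

The next lemma describes the dependence between $S$ and $T$ caused by using the wrong $t$. Let $\Delta=\tau^2-t$ and $n=T-\mathbb E[T]$.

**Lemma 2** *Suppose Assumptions 1 and 2 hold, and let $(b,t)$ be nonrandom and bounded. Then*
$$S=(\beta-b)\gamma+kn+S^\circ,\qquad k_j=b\Delta\ell_j/\vartheta_j+O(\Delta^2).$$
*The vector $S^\circ$ is independent of $(T,X^1,X^2)$. Its coordinates are independent centered normal variables with variances $d_j+O(|\Delta|)$.* ■

### IV.2. Pilot Estimation

**Step 2 (Pilot)** Compute $\hat G=(\|X\|^2-p)/\sqrt p$.

(a) If $\hat G\ge\varepsilon^{-2}$, let $\tilde\beta=X^\top Y/(\|X\|^2-p)$, which is an unweighted debiased IVW estimator.

(b) Otherwise let $t_0=\sum_j(Y_j^2-\sigma_j^2)/\sum_j\ell_j$. For each grid point $(b,t)$ with $|t-t_0|\le\sqrt{L/p}$, form the batch that uses it both as working pair and as grid point. Choose the vector $g$ that maximizes $|g^\top X^1|$ over these batches. If there is none, or if $|g^\top X^1|<\sqrt L/\varepsilon^2$, *stop* and report the real line as the confidence interval. If not, let $\tilde\beta=b+g^\top S/g^\top X^1$, where $b$ and $S$ belong to the chosen batch.

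For a vector $a$, define
$$Q_a(x)=\sum_ja_j\big\{(Y_j-xX_j^0)^2-\iota x^2-\sigma_j^2\big\},$$
so that $\mathbb E[Q_a(\beta)]=\tau^2a^\top\ell$. Let $\tilde\tau^2=\max\{0,Q_{\mathbf 1}(\tilde\beta)/\sum_j\ell_j\}$.

**Lemma 3** *Suppose Assumptions 1 and 2 hold, and set $\tilde\beta=\beta$ when the procedure stops. Then, for every nonrandom $a$ with bounded coordinates,*
$$\tilde\beta-\beta=o_p(\varepsilon),\qquad Q_a(\tilde\beta)-Q_a(\beta)=o_p(\sqrt p),\qquad \tilde\tau^2-\tau^2=O_p(p^{-1/2}).$$
*If Assumption 3 also holds, the probability of stopping tends to zero.* ■

**Step 3 (Random rounding)** Draw independent uniform variables $U_1,U_2$ on $[0,1]$. Round $\tilde\beta$ up to a point $b$ of $\varepsilon(U_1+\mathbb Z)$. Round $\tilde\tau^2$ up to a point $t$ of $(\varepsilon p)^{-1/2}(U_2+\mathbb Z)$.

These lattices are coarser than the pilot errors. As a result, $(b,t)$ behaves as if it had been chosen without the data. It is the working pair in the remaining steps.

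### IV.3. Weights and Inference

Let $h=\ell/d$ and $\bar h=h/\|h\|$, and put
$$\hat\lambda=\max\{\rho^{-1},\lambda(\vartheta,d,b)\},\qquad A=\frac{\bar h}{\hat\lambda d-\vartheta},$$
with $A_j=0$ if its denominator vanishes. For a weight vector $F$, define
$$R(F)=b\,F^\top\frac{\ell\,(T-X^1)}{\vartheta},\qquad V(F)=\|F\|_d^2+\frac{2R(F)^2}{\|h\|^2}.$$
The statistic $R(F)$ estimates the winner's curse per unit of error in $\tau^2$. The second term of $V(F)$ is the variance added by correcting it.

**Step 4 (Projection and selection)** Generate a fresh batch for every grid point. Replace each vector $g$, produced with noise $Z$, by
$$F=g-\frac{\langle g,AZ\rangle_d}{\|AZ\|_d^2}\,AZ,$$
with $F=g$ if $AZ=0$. The *candidates* are the nonzero vectors $F$, together with the first coordinate vector. Let $\hat F$ maximize $|F^\top X^1|/\sqrt{V(F)}$ over the candidates.

The projection works because the algorithm cannot tell the sampling noise in $T^*$ from the injected noise $Z$. If it fits the former, which makes $R$ large, then it also fits the latter. That second component is observed and can be removed.

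**Lemma 4** *Suppose Assumptions 1 and 2 hold, and let the working pair be close.*

*(i) Uniformly over the candidates, $R(F)=b\,F^\top(\ell n/\vartheta)+\|F\|\,O_p(\varepsilon\sqrt p)$.*

*(ii) If Assumption 3 also holds, then uniformly over the batch of the grid point nearest to $(\beta,\tau^2)$,*
$$V(F)\le K\|g\|_\omega^2+o_p(1),\qquad \gamma^\top(F-g)=O_p(\sqrt L).\quad■$$

**Step 5 (Estimation)** Let $\hat\tau^2=Q_{h/d}(\tilde\beta)/\|h\|^2$. Report
$$\hat\beta=b+\frac{\hat F^\top S-(\hat\tau^2-t)R(\hat F)}{\hat F^\top X^2},\qquad \widehat{\mathrm{se}}=\frac{V(\hat F)^{1/2}}{|\hat F^\top X^2|},$$
and the interval $\hat\beta\pm z_{\alpha/2}\,\widehat{\mathrm{se}}$.

**Theorem 1** *Suppose Assumptions 1 and 2 hold, and let the algorithm be arbitrary.*

*(i) The reported interval has asymptotic coverage at least $1-\alpha$.*

*(ii) If Assumption 3 also holds, then the procedure reaches Step 5 with probability tending to one, and*
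$$\frac{\hat\beta-\beta}{\widehat{\mathrm{se}}}\xrightarrow{d}\mathcal N(0,1),\qquad \widehat{\mathrm{se}}^{\,2}\le(1+o_p(1))\,\frac{K}{s^2}.\quad■$$

## V. Lower Bounds

In this section $(\beta,\tau^2)$ is fixed, with $|\beta|<C_0$ and $0<\tau^2<C_0$. Let $\mathcal G_p$ be subsets of $\{\gamma:\|\gamma\|^2\le C_0p\}$. We call two-sample intervals $\mathcal C_p$ *valid on* $\mathcal G_p$ if their asymptotic coverage is at least $1-\alpha$, uniformly over $\gamma\in\mathcal G_p$ and over a neighborhood of $(\beta,\tau^2)$. They may be randomized, and they may be designed with full knowledge of $\mathcal G_p$ and the algorithm.

**Theorem 2** *Suppose Assumptions 1, 2 and 3(i) hold. There are sets $\mathcal G_p$, and algorithms with strength $s_p\asymp p^{1/4}$ throughout $\mathcal G_p$, with the following property. For all intervals valid on $\mathcal G_p$ and every $c\in(0,1)$,*
$$\limsup_{p\to\infty}\ \sup_{\gamma\in\mathcal G_p}\mathbb P\Big[\mathrm{length}(\mathcal C_p)>(1-c)\,2z_{\alpha/2}\sqrt K/s_p\Big]>0.\quad■$$

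Thus $K$ cannot be reduced in Theorem 1. The next result shows what happens when Assumption 3(i) fails by a margin.

**Theorem 3** *Suppose Assumptions 1 and 2 hold. Suppose also that, for some $c>0$, at least $p^{c}$ indices satisfy $1+r_j\le\rho-c$. Then there are sets $\mathcal G_p$, a constant $c'>0$, and algorithms with strength $p^{c'}$ throughout $\mathcal G_p$, with the following property. For every $\beta'\ne\beta$ sufficiently near $\beta$, no two-sample estimator is consistent at both $\beta$ and $\beta'$ uniformly over $\mathcal G_p$. Moreover, the length of intervals valid on $\mathcal G_p$ cannot tend to zero in probability uniformly over $\mathcal G_p$.* ■

When $r_j=r$ for all $j$, we have $K=\max\{1,\rho(1+2r)/(1+r)\}$, and Theorems 1–3 give (1).

**Remark 2** If $\tau^2$ is known, take $t=\tau^2$ in Step 3, skip the projection and set $R=0$. The proof of Theorem 1 then applies with $\Delta=0$ and gives the factor $1$ in place of $K$. The proof of Theorem 3 does not vary $\tau^2$. So the middle line of (1) is entirely the cost of not knowing the pleiotropy variance. ■

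## VI. Auxiliary Lemmas

**Lemma 5** *Consider polynomially many (in $p$) pairs $(w_i,\xi_i)$. Suppose that $w_i\neq0$ is independent of $\xi_i$, and that $\xi_i$ is centered normal with covariance at most $\nu I$. Then $\max_i|w_i^\top\xi_i|/\|w_i\|=O_p(\sqrt{\nu L})$.* ■

**Lemma 6** *Let $\xi\sim\mathcal N(0,I_p)$, and let $f$ and $a$ be unit vectors with $\max_j|a_j|\to0$. Then*
$$\Big(f^\top\xi,\ 2^{-1/2}\sum_ja_j(\xi_j^2-1)\Big)\xrightarrow{d}\mathcal N(0,I_2).\quad■$$

**Lemma 7** *For $x\in\mathbb R$, let the laws $\mathbb P_{p,x}$ satisfy*
$$\log\frac{d\mathbb P_{p,x}}{d\mathbb P_{p,0}}=xW_p-\frac{x^2}{2}+o_p(1),\qquad W_p\xrightarrow{d}\mathcal N(0,1),\tag{3}$$
*under $\mathbb P_{p,0}$. Suppose that $\liminf_p\mathbb P_{p,x}[\beta+x/\sqrt{J_p}\in\mathcal C_p]\ge1-\alpha$ for every $x$. Then, for every $c\in(0,1)$, the probability $\mathbb P_{p,0}[\mathrm{length}(\mathcal C_p)\le(1-c)2z_{\alpha/2}/\sqrt{J_p}]$ does not tend to one.* ■

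## VII. Proofs

### VII.1. Proof of Lemma 1

Uniformly in $j$, we have $v_j=1/(1+r_j)+o(1)$. By Assumption 3(i), the variances of $Z$ are therefore bounded away from zero. The grid point is within $1/p$ of $(\beta,\tau^2)$ in each coordinate, so
$$\mathbb E[T_j^*]=\gamma_j(1+O(1/p)),\qquad \mathbb V[T_j^*]=v_j+O(1/p).$$
Since $\|\gamma\|^2\lesssim p$, the Kullback–Leibler divergence between the law of $T^*+Z$ and $\mathcal N(\gamma,I/\rho)$ is $O(1/p)$.

Let $\varphi(x)=\mathbb P[\pi(\mathcal A(x+Z))\ge s]$. By Pinsker's inequality, $\mathbb E[\varphi(T^*)]\ge1/3$ for large $p$. Hence $T^*$ lies in $B=\{\varphi\ge1/6\}$ with probability at least $1/6$. The distance from $T^*$ to $B$ has bounded variance by the Gaussian Poincaré inequality. It vanishes with probability at least $1/6$, so it is $O_p(1)$.

A change of measure and the Cauchy–Schwarz inequality give
$$\varphi(x)^2\le\varphi(y)\exp\Big\{\sum_j(x_j-y_j)^2/\mathbb V[Z_j]\Big\}.$$
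Taking $y=T^*$ and $x\in B$ shows that $1/\varphi(T^*)=O_p(1)$. Given $T^*$, all runs fail with probability $(1-\varphi(T^*))^{\lceil L\rceil}=o_p(1)$. ■

### VII.2. Proof of Lemma 2

The pairs $(S_j,T_j)$ are independent and bivariate normal. We have $\mathbb E[S_j]=(\beta-b)\gamma_j$ and
$$\mathbb V[S_j]=d_j+\Delta\ell_j,\qquad \mathrm{Cov}[S_j,T_j]=\frac{\iota b\Delta\ell_j}{d_j},\qquad \mathbb V[T_j]=\frac{\iota\vartheta_j}{d_j}+\frac{\iota^2b^2\Delta\ell_j}{d_j^2}.$$
The last variance is at least $\iota\vartheta_j^2/d_j^2$, which is bounded away from zero. Let $k_j$ be the coefficient and $S_j^\circ$ the residual in the regression of $S_j$ on $T_j$. The residual is a function of $(X^0,Y)$ and is independent of $T$, so it is independent of $(T,X^1,X^2)$. ■

### VII.3. Proof of Lemma 3

Let $G=\|\gamma\|^2/\sqrt p$, so that $\hat G=G+O_p(1)$. We first show that
$$\tilde\beta-\beta=O_p(\varepsilon^{3/2}),\qquad (\tilde\beta-\beta)^2G=O_p(\varepsilon).\tag{4}$$

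*Case (a).* The variable $X^\top Y-\beta(\|X\|^2-p)$ has mean zero and variance $O(p)$. Thus $\tilde\beta-\beta=O_p(1)/\hat G$, and (4) follows from $\hat G\ge\varepsilon^{-2}$.

*Case (b).* On this event $G=O_p(\varepsilon^{-2})$, so
$$t_0-\tau^2=O_p\big((1+G)/\sqrt p\big)=o_p\big(\sqrt{L/p}\big).$$
Outside an event of vanishing probability, the search therefore includes the grid point nearest to $(\beta,\tau^2)$, and every point searched has $|\Delta|\le2\sqrt{L/p}$. By Lemma 2,
$$(\tilde\beta-\beta)\,g^\top X^1=g^\top(kn)+g^\top S^\circ-(\beta-b)\,g^\top(X^1-\gamma).$$
For all grid points simultaneously, $\|n\|\lesssim\|X^0-\gamma\|+\|Y-\beta\gamma\|=O_p(\sqrt p)$. So the first term is $O_p(\sqrt L)$.

Regard the batches of all grid points as generated in advance. Each vector is independent of $X^1$ and of the $S^\circ$ belonging to its own batch. Lemma 5 then bounds the other two terms by $O_p(\sqrt{L/\varepsilon})$. Unless the procedure stops, $|g^\top X^1|\ge\sqrt L/\varepsilon^2$, which gives (4).

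Under Assumption 3, the nearest grid point is itself a close working pair. Lemma 1 supplies a vector with $|g^\top\gamma|\gtrsim s\gg\sqrt L/\varepsilon^2$. So the probability of stopping tends to zero.

Finally,
$$Q_a(\tilde\beta)-Q_a(\beta)=-2(\tilde\beta-\beta)\sum_ja_j\{(Y_j-\beta X_j^0)X_j^0+\iota\beta\}+(\tilde\beta-\beta)^2\sum_ja_j\{(X_j^0)^2-\iota\}.$$
The first sum is centered and is $O_p(\sqrt p)$. The second is $O_p((1+G)\sqrt p)$. By (4), the difference is $o_p(\sqrt p)$. The bound for $\tilde\tau^2$ follows because $\mathbb V[Q_{\mathbf 1}(\beta)]=O(p)$. ■

### VII.4. Proof of Lemma 4

*Part (i).* We have $T-X^1=n+(\mathbb E[T]-\gamma)-(X^1-\gamma)$. The vector $\mathbb E[T]-\gamma=\iota b(\beta-b)\gamma/d$ has norm $O(\varepsilon\sqrt p)$. The candidates are independent of $X^1$. By Lemma 5, the last term contributes $\|F\|\,O_p(\sqrt{L/\varepsilon})$, which is of smaller order.

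*Part (ii).* All remainders below are uniform over the batch. By Assumption 3(i), the numbers $\hat\lambda d_j-\vartheta_j$ are bounded and bounded away from zero. Also $\|h\|^2\asymp p$. Hence
$$\max_j|A_j|\lesssim p^{-1/2},\qquad \|A\|\asymp1,\qquad q:=\bar h^\top A\asymp1 .$$
Put $\hat K=\rho\hat\lambda\ge1$. The working pair is close, so (2) gives $\hat K=K+o(1)$. Taking $a=A$ in (2) yields
$$2b^2q^2\le\hat\lambda\|A\|_d^2-\|A\|_\vartheta^2=q,\qquad\text{so that}\qquad 2b^2\le1/q.\tag{5}$$

Let $N=T^*-\mathbb E[T^*]+Z$ be the total noise in the algorithm's input. The output $g$ depends only on $N$ and on the algorithm's own seed. Regress $n_j$ and $Z_j$ on $N_j$. The coefficients are $\rho\vartheta_j/d_j+o(1)$ and $1-\rho\vartheta_j/d_j+o(1)$, uniformly in $j$, and the residuals are independent of $g$.

Let $a$ be nonrandom with $\max_j|a_j|\lesssim p^{-1/2}$. Since $\|N\|=O_p(\sqrt p)$, Lemma 5 gives
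$$g^\top(an)=\rho\,g^\top\Big(\frac{a\vartheta}{d}N\Big)+o_p(1),\qquad g^\top(aZ)=g^\top\Big(a\Big(1-\frac{\rho\vartheta}{d}\Big)N\Big)+o_p(1).\tag{6}$$
The variables $\|AZ\|_d^2$ and $\|AN\|_d^2$ have variance $O(1/p)$. By Chebyshev's inequality and a union bound over the batch, they equal their means up to $o_p(1)$.

Define $x=\rho\,g^\top(\bar hN)$, which is $O_p(1)$. The definition of $A$ implies
$$(d/\rho-\vartheta)A=\bar h-\rho^{-1}(\hat K-1)\,dA .$$
Combining this identity with (6) and with the means just mentioned, we obtain
$$\langle g,AZ\rangle_d=x-(\hat K-1)\langle g,AN\rangle_d+o_p(1),\qquad \|AZ\|_d^2=q-(\hat K-1)\|AN\|_d^2+o_p(1).$$
For any $c=O_p(1)$, it follows that
$$\|g-cAZ\|_d^2=\hat K\|g\|_d^2-2cx+c^2q-(\hat K-1)\|g-cAN\|_d^2+o_p(1).$$
The vector $F$ minimizes the left side over $c$. Choosing $c=x/q$ gives
$$\|F\|_d^2\le\hat K\|g\|_d^2-x^2/q+o_p(1).\tag{7}$$

The mean of $\|AZ\|_d^2$ is bounded away from zero, so $F-g$ is an $O_p(1)$ multiple of $AZ$. We have $\|A\gamma\|\lesssim1$, and $Z$ is independent of $n$. By Lemma 5, both $\gamma^\top(AZ)$ and $(AZ)^\top(\ell n/\vartheta)$ are $O_p(\sqrt L)$. The first bound proves the claim about $\gamma^\top(F-g)$. The second, together with part (i) and (6), gives
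$$\frac{R(F)}{\|h\|}=\frac{b\,g^\top(\ell n/\vartheta)}{\|h\|}+o_p(1)=bx+o_p(1).$$
By (5) and (7),
$$V(F)\le\hat K\|g\|_d^2+(2b^2-1/q)x^2+o_p(1)\le K\|g\|_\omega^2+o_p(1).\quad■$$

### VII.5. Proof of Theorem 1

*Reduction to a nonrandom working pair.* Modify the procedure so that, instead of stopping, it continues with $\tilde\beta=\beta$. This can only lower coverage. Under Assumption 3 it changes the output with vanishing probability. It therefore suffices to study the modified procedure.

Let $(b^\circ,t^\circ)$ be the result of rounding $(\beta,\tau^2)$ with the same $U_1,U_2$. A uniformly shifted lattice of mesh $m$ separates two points at distance $y$ with probability at most $y/m$. By Lemma 3, $(b,t)=(b^\circ,t^\circ)$ with probability tending to one. The pair $(b^\circ,t^\circ)$ depends only on $U_1,U_2$. After conditioning on them, we may assume that $(b,t)$ is nonrandom and close.

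*Expansion of $\hat\tau^2$.* By Lemma 2,
$$Y_j-\beta X_j^0-S_j^\circ=k_jn_j-(\beta-b)(X_j^0-\gamma_j),$$
which is centered normal with variance $o(1)$. Different coordinates are independent, and $(h/d)^\top\ell=\|h\|^2\asymp p$. Lemma 3 and a variance calculation then give
$$\hat\tau^2-\tau^2=W+o_p(p^{-1/2}),\qquad W=\frac1{\|h\|^2}\sum_j\frac{h_j}{d_j}\big\{(S_j^\circ)^2-\mathbb V[S_j^\circ]\big\}.\tag{8}$$
Here $\mathbb V[W]=(2+o(1))/\|h\|^2$.

*Normality.* The procedure is unchanged by rescaling $\hat F$, so take $\|\hat F\|=1$. Write $R=R(\hat F)$ and $V=V(\hat F)$. By Lemma 2,
$$(\hat\beta-\beta)\hat F^\top X^2=\hat F^\top S^\circ-(\hat\tau^2-\tau^2)R+\{\hat F^\top(kn)-\Delta R\}-(\beta-b)\hat F^\top(X^2-\gamma).$$
By Lemma 4(i), the term in braces is $O_p(|\Delta|\varepsilon\sqrt p+\Delta^2\sqrt p)=o_p(1)$. The last term is $O_p(\varepsilon\cdot\varepsilon^{-1/2})=o_p(1)$, because $\hat F$ is independent of $X^2$. Since $V\gtrsim1+R^2/p$, expansion (8) yields
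$$\frac{\hat\beta-\beta}{\widehat{\mathrm{se}}}=\mathrm{sign}(\hat F^\top X^2)\,\frac{\hat F^\top S^\circ-RW}{\sqrt V}+o_p(1).$$

Condition on $T$, $X^1$, $X^2$ and all draws in Step 4. This fixes $\hat F$, $R$, $V$ and the sign, and leaves the law of $S^\circ$ unchanged. By Lemma 6, the standardized versions of $\hat F^\top S^\circ$ and $W$ are asymptotically independent standard normal, uniformly in $\hat F$. Their variances are $(1+o(1))\|\hat F\|_d^2$ and $(2+o(1))/\|h\|^2$. By the definition of $V$, the ratio converges to $\mathcal N(0,1)$. Assumption 3 was not used for the modified procedure, so this proves part (i) and the first limit in part (ii).

*Length.* Now impose Assumption 3. By Lemmas 1 and 4(ii), with probability tending to one some candidate satisfies
$$\frac{|F^\top\gamma|}{\sqrt{V(F)}}\ge\frac{s\|g\|_\omega-O_p(\sqrt L)}{\{K\|g\|_\omega^2+o_p(1)\}^{1/2}}=(1-o_p(1))\frac s{\sqrt K}.$$
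We have $V(F)\gtrsim\|F\|^2$. By Lemma 5, replacing $\gamma$ by $X^1$ or $X^2$ changes the left side by $O_p(\sqrt{L/\varepsilon})=o_p(s)$, uniformly over the candidates. Since $\hat F$ maximizes the version with $X^1$,
$$\frac1{\widehat{\mathrm{se}}}=\frac{|\hat F^\top X^2|}{V(\hat F)^{1/2}}\ge(1-o_p(1))\frac s{\sqrt K}.\quad■$$

### VII.6. Proof of Theorem 2

For each $p$ we use one of two constructions, according to whether $K=1$. By passing to a subsequence, we may assume that the same one is always used. In each case we build laws $\mathbb P_{p,x}$ that satisfy (3), have causal effect $\beta+x/\sqrt{J_p}$, and place $\gamma$ in $\mathcal G_p$ with probability tending to one. We also show that $J_p=(1+o(1))s_p^2/K$. Lemma 7, applied with $c/2$, then proves the theorem.

*Case $K=1$.* Let the algorithm always return the first coordinate vector $e_1$, and let $\mathcal G_p=\{ae_1:|a-p^{1/4}|\le p^{1/8}\}$. The algorithm has strength $s_p=(p^{1/4}-p^{1/8})/\sqrt{\omega_1}$.

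Put $J_p=p^{1/2}/\omega_1$. Under $\mathbb P_{p,x}$, let $\gamma=(p^{1/4}-x\beta/\sqrt{\omega_1})e_1$. The mean of $(X_1,Y_1)$ then moves by $x(-\beta,\theta_1)/\sqrt{\omega_1}+o(1)$. This shift has Mahalanobis length $|x|+o(1)$, so (3) holds.

*Case $K>1$.* Write $\lambda=\lambda(\theta,\omega,\beta)>1/\rho$, and in this proof let
$$h=\ell/\omega,\qquad \bar h=h/\|h\|,\qquad M=\mathrm{diag}(\theta)+2\beta^2\bar h\bar h^\top,\qquad A=\bar h/(\lambda\omega-\theta).$$
By Assumption 3(i), $A_j\asymp\ell_j/\sqrt p$. A maximizer $a$ in (2) satisfies $(\lambda\omega-\theta)a=2\beta^2(\bar h^\top a)\bar h$, so it is proportional to $A$. Hence $MA=\lambda\omega A$.

Let the algorithm return $A\tilde\gamma$, and let
$$\mathcal G_p=\Big\{\gamma:\ \|\gamma\|^2\le p^{7/8},\ \ \sum_jA_j\gamma_j^2\ge(1-p^{-1/8})\,p^{1/4}\|A\|_\omega^2\Big\}.$$
On this set $\|A\gamma\|\to0$. Therefore, uniformly over $\mathcal G_p$,
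$$(A\tilde\gamma)^\top\gamma=\sum_jA_j\gamma_j^2+o_p(1),\qquad \|A\tilde\gamma\|_\omega^2=\|A\|_\omega^2/\rho+o_p(1).$$
The algorithm thus has a strength $s_p$ with $s_p^2=(1-o(1))\rho\,p^{1/2}\|A\|_\omega^2$.

Set $u=p^{1/4}\omega A$, so that $u_j\asymp p^{-1/4}\ell_j$, and define
$$J_p=\min_{\zeta\in\mathbb R}\Big\{\sum_j\frac{(u_j+\beta\zeta h_j)^2}{\theta_j}+\frac{\zeta^2\|h\|^2}2\Big\}.$$
By the Woodbury identity,
$$J_p=u^\top M^{-1}u=p^{1/2}\|A\|_\omega^2/\lambda=(1+o(1))s_p^2/K .$$
The minimizer $\zeta$ is $O(p^{-1/4})$, because $\zeta^2\|h\|^2\le2J_p$.

Let $y=x/\sqrt{J_p}=O(p^{-1/4})$. Under $\mathbb P_{p,x}$, let the causal effect be $\beta+y$ and the pleiotropy variance be $\tau^2+y\zeta$. Draw the $\gamma_j$ independently from centered normal laws with variances
$$u_j-y\Big(\frac{2\beta u_j}{\omega_j}+\frac{\beta^2\zeta\ell_j}{\omega_j^2}\Big)=u_j(1+O(p^{-1/4})).$$
By Markov's and Chebyshev's inequalities, $\gamma\in\mathcal G_p$ with probability tending to one.

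The data are equivalent to the independent centered normal pairs $\bar T_j=(\theta_jX_j+\beta Y_j)/\omega_j$ and $\bar S_j=Y_j-\beta X_j$. Up to errors $O(p^{-3/4})$ that vanish at $x=0$,
$$\mathbb V[\bar T_j]=\frac{\theta_j}{\omega_j}+u_j,\qquad \mathrm{Cov}[\bar T_j,\bar S_j]=y(u_j+\beta\zeta h_j),\qquad \mathbb V[\bar S_j]=\omega_j(1+y\zeta h_j).$$
These covariance matrices are uniformly nondegenerate and move by $O(p^{-1/2})$. The score for $y$ at zero is
$$\sum_j\Big\{\frac{(u_j+\beta\zeta h_j)\bar T_j\bar S_j}{\theta_j+\omega_ju_j}+\frac{\zeta h_j}2\Big(\frac{\bar S_j^2}{\omega_j}-1\Big)\Big\},$$
and its variance is $(1+o(1))J_p$. A second-order expansion of the normal log likelihood and Lyapunov's theorem give (3). ■

### VII.7. Proof of Theorem 3

Let $\mathcal J$ be the set of indices in the statement, let $m=|\mathcal J|$, and put $\rho_0=\rho-c/2$. Take $\beta'$ near enough to $\beta$ that $1+\beta'^2/\theta_j\le\rho_0$ on $\mathcal J$.

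Choose $\varsigma\in(\rho_0/\rho,1)$, and then $y\in(0,1)$ with $\varsigma(1+y)<1$. Choose $a\in(0,1)$ near enough to one that
$$1-a(1+y)+\varsigma y(1+y)<0.\tag{9}$$
Let $\mu=(2\varsigma\log m/\rho_0)^{1/2}$. Independently for $j\in\mathcal J$, set $\gamma_j=\mu$ with probability $m^{-a}$, and set all remaining coordinates to zero. Let $\mathcal G_p$ consist of the vectors of this form with between $m^{1-a}/2$ and $2m^{1-a}$ nonzero entries. Its prior probability tends to one.

Consider the algorithm with weights $w_j=\mathbf 1(j\in\mathcal J,\ \sqrt\rho\,\tilde\gamma_j>\sqrt{2\log m})$. With probability tending to one it selects no null coordinate. Because $\varsigma\rho/\rho_0>1$, it also selects at least half of the nonzero ones with probability tending to one. Its strength on $\mathcal G_p$ is therefore at least a constant times $m^{(1-a)/2}$.

We now show that the two-sample data are uninformative. Let $O_j\sim\mathcal N(\sqrt{\rho_0}\gamma_j,1)$, and let $\mathcal L$ be the likelihood ratio of $\mathcal N(\sqrt{\rho_0}\mu,1)$ to $\mathcal N(0,1)$. For $x\ge-1$ we have $(\sqrt{1+x}-1)^2\le\min(x^2,|x|)\le|x|^{1+y}$. Hence the squared Hellinger distance between the prior mixture of $(O_j)_{j\in\mathcal J}$ and its law at $\gamma=0$ is at most
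$$m^{1-a(1+y)}\,\mathbb E|\mathcal L-1|^{1+y}\le m^{1-a(1+y)}\big(1+m^{\varsigma y(1+y)}\big).$$
This tends to zero by (9).

For $b\in\{\beta,\beta'\}$, let $f_j=(1,b/\sqrt{\theta_j})^\top/\sqrt{\rho_0}$, which has length at most one. The vector $(X_j,Y_j/\sqrt{\theta_j})^\top$ can be generated by adding independent $\mathcal N(0,I_2-f_jf_j^\top)$ noise to $f_jO_j$. So under either causal effect, the prior mixture of $(X,Y)$ is within total variation $o(1)$ of the law at $\gamma=0$. That law does not depend on the causal effect.

The two mixtures are therefore asymptotically indistinguishable, which rules out uniform consistency. Given valid intervals, take $\beta'$ in their neighborhood of validity. Under either mixture they contain both $\beta$ and $\beta'$ with probability at least $1-2\alpha-o(1)$. ■

### VII.8. Proof of Lemma 5

Given $w_i$, the ratio $w_i^\top\xi_i/\|w_i\|$ is centered normal with variance at most $\nu$. The normal tail bound and a union bound give the result. ■

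### VII.9. Proof of Lemma 6

Let $\zeta$ be an independent standard normal variable, and set $\xi^*=\xi+(\zeta-f^\top\xi)f$. Then $\xi^*\sim\mathcal N(0,I_p)$ is independent of $f^\top\xi$, and
$$\sum_ja_j(\xi_j^{*2}-\xi_j^2)=2(\zeta-f^\top\xi)(af)^\top\xi+(\zeta-f^\top\xi)^2\sum_ja_jf_j^2=O_p\big(\max_j|a_j|\big).$$
Lyapunov's theorem applied to $\sum_ja_j(\xi_j^{*2}-1)$ completes the proof. ■

### VII.10. Proof of Lemma 7

We use the Hájek–Le Cam minimax theorem [14, Theorem 3.11.5] with an indicator loss. It states that, under (3), any estimators $B_p$ and any $z>0$ satisfy
$$\sup_{I\text{ finite}}\ \liminf_p\ \max_{x\in I}\ \mathbb P_{p,x}\big[|\sqrt{J_p}(B_p-\beta)-x|>z\big]\ge2\Phi(-z).$$
Suppose that the probability in the lemma tends to one. By contiguity, it also does so under each $\mathbb P_{p,x}$. Let $B_p$ be the midpoint of $\mathcal C_p$, and let $z=(1-c)z_{\alpha/2}$. Coverage makes the left side at most $\alpha$, while the right side exceeds $\alpha$. This is a contradiction. ■

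## REFERENCES

[1] BELLEC, P. C. and ZHANG, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. *Annals of Statistics* **51** 391–436.

[2] BURGESS, S. and THOMPSON, S. G. (2013). Use of allele scores as instrumental variables for Mendelian randomization. *International Journal of Epidemiology* **42** 1134–1144.

[3] DONOHO, D. and JIN, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* **32** 962–994.

[4] FAVA, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

[5] IMPAGLIAZZO, R., LEI, R., PITASSI, T. and SORRELL, J. (2022). Reproducibility in learning. In *Proceedings of the 54th ACM Symposium on Theory of Computing*.

[6] INGSTER, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* **6** 47–69.

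[7] KLEIBERGEN, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. *Econometrica* **70** 1781–1803.

[8] MOREIRA, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* **71** 1027–1048.

[9] LEINER, J., DUAN, B., WASSERMAN, L. and RAMDAS, A. (2025). Data fission: Splitting a single data point. *Journal of the American Statistical Association* **120** 135–146.

[10] LIU, X., SU, Y., ZENG, C., MA, Y., XU, S., YIN, P. and WANG, P. (2026). Simultaneously accounting for the winner's curse and sample structure in Mendelian randomization: Bivariate rerandomized inverse variance weighted estimator. arXiv:2603.06078.

[11] MA, X., WANG, J. and WU, C. (2023). Breaking the winner's curse in Mendelian randomization: Rerandomized inverse variance weighted estimator. *Annals of Statistics* **51** 211–232, with supplement.

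[12] RASINES, D. G. and YOUNG, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* **110** 597–614.

[13] TIAN, X. and TAYLOR, J. (2018). Selective inference with a randomized response. *Annals of Statistics* **46** 679–710.

[14] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[15] XIE, Z., ZHANG, W., WANG, J. and WU, C. (2023). Winner's curse free robust Mendelian randomization with summary data. arXiv:2309.04957.

[16] YE, T., SHAO, J. and KANG, H. (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. *Annals of Statistics* **49** 2079–2100.

[17] ZHAO, Q., CHEN, Y., WANG, J. and SMALL, D. S. (2019). Powerful three-sample genome-wide design and robust statistical inference in summary-data Mendelian randomization. *International Journal of Epidemiology* **48** 1478–1492.

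[18] ZHAO, Q., WANG, J., HEMANI, G., BOWDEN, J. and SMALL, D. S. (2020). Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. *Annals of Statistics* **48** 1742–1769.
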